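\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Twyn}{T_{\mathsf{Wyn}}}
\newcommand{\eps}{\varepsilon}
\newenvironment{protocol}[1]
{\par\medskip\noindent\rule{\linewidth}{0.5pt}\\\textbf{#1}\\}
{\par\noindent\rule{\linewidth}{0.5pt}\par\medskip}

\begin{document}

\title{Beyond the Wyner Bound for Interactive Function Computation: The Limiting Information Complexity of Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two parties must both learn a function of their inputs, the optimal amortized rate of communication is the zero-error information complexity of the function. We strengthen the lower bound on this quantity that comes from Wyner common information, by imposing on the auxiliary random variable a family of inequalities that every transcript obeys. The new bound is at least the Wyner bound for every function and every input distribution on finite alphabets. It is exact for the minimum of two numbers under every distribution of full support. For equality (EQ) of independent uniform $k$-ary inputs it is within $O(1/k)$ of optimal, and the information complexity is $2\log_2 e+O(1/k)$ bits. The limit, about $2.885$, was previously placed between $2$ and $3.667$. We also show that the supremum of the information complexity of EQ over all finite alphabets and all input distributions is exactly $2\log_2(1+e)\approx3.789$ bits, where the previous upper bound was $4.5$. For two-bit EQ with uniform inputs we improve both known bounds, but a gap remains.
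\end{abstract}

\section{Introduction}

Alice holds $X$, Bob holds $Y$, and both want to know $Z=f(X,Y)$. How much they must say to each other has been studied since Yao~\cite{Yao}. If they solve many independent, identically distributed instances together with vanishing block error, the optimal rate is the \emph{information complexity} $IC_{XY}(Z)$~\cite{MI}. This is the infimum of the \emph{information cost}
\[
I(X;M|Y)+I(Y;M|X)
\]
over the transcripts $M$ of protocols that compute $Z$ without error. We measure information in nats unless bits are specified.

Ma and Ishwar~\cite{MI} and Braverman, Garg, Pankratov and Weinstein~\cite{BGPW} characterized information complexity through an extremal separately concave function, and found that function for the AND of two bits. For larger alphabets it is hard to find. A general approximation algorithm exists but is very slow~\cite{BS}, and recent bounds for a single $3\times3$ function are computer-assisted~\cite{Wun}. This makes lower bounds that can be evaluated explicitly useful.

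One such bound is based on Wyner common information~\cite{Wyner}. Its excess over mutual information is the \emph{Wyner tension}
\[
\Twyn(U;V)=\min_{S:\,U-S-V}\,[I(U;S|V)+I(V;S|U)].
\]
The following consequence of the tension bounds of Prabhakaran and Prabhakaran~\cite{PP} is Theorem~1 of Rajakrishnan, Sundara Rajan and Prabhakaran~\cite{RSP}:
\begin{equation}\label{eq:W}
IC_{XY}(Z)\ge W_{XY}(Z):=\Twyn(XZ;YZ)-\Twyn(X;Y)+I(X;Z|Y)+I(Y;Z|X).
\end{equation}
For independent inputs, this amounts to replacing the transcript by any random variable that determines $Z$ and leaves the inputs independent. It ignores the fact that a transcript is built by one speaker at a time. The next definition retains part of that fact. We write $v_+=\max(v,0)$, and $\mathbf 1$ for the all-ones vector.

\begin{definition}
A finite random variable $Q$ is \emph{admissible} if $H(Z|XQ)=H(Z|YQ)=0$ and it is generated by a channel
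$\Pr[Q=u|X=x,Y=y]=\alpha_u(x)\beta_u(y)$, where the nonnegative vectors $\alpha_u,\beta_u$ satisfy the \emph{product inequalities}
\begin{equation}\label{eq:prod}
\sum_u \ell(\alpha_u)_+\,\ell'(\beta_u)_+\ \ge\ \ell(\mathbf 1)_+\,\ell'(\mathbf 1)_+
\qquad\text{for all linear functionals }\ell,\ell'.
\end{equation}
Let $J_{XY}(Z)$ be the infimum of $I(X;Q|Y)+I(Y;Q|X)$ over admissible $Q$.
\end{definition}

\begin{theorem}\label{thm:general}
For all finite random variables $X,Y$ and all $Z=f(X,Y)$,
\[
IC_{XY}(Z)\ \ge\ J_{XY}(Z)\ \ge\ W_{XY}(Z).
\]
\end{theorem}

The proof is short, and most of our work goes into evaluating $J$. It is noted in~\cite{RSP} that \eqref{eq:W} is not tight for the AND of two uniform bits. We show that $J$ is exact for $\min(X,Y)$, on every finite alphabet and under every distribution of full support (Theorem~\ref{thm:min}). AND is the binary case.

Our main application is the equality function (EQ) on $[k]=\{1,\dots,k\}$. Write $IC_k$, $J_k$ and $W_k$ for the three quantities above when the inputs are independent and uniform. Write $IC_k^*$ for the \emph{prior-free} information complexity: the infimum, over protocols correct on all inputs, of the largest information cost under any input distribution. Braverman~\cite{Bra} proved that $IC_k^*$ is bounded, with a constant of about $4.5$ bits. In~\cite{RSP} it was shown that
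\begin{equation}\label{eq:Wk}
W_k=2\ln k-(1-1/k)\ln\lfloor k^2/4\rfloor
\end{equation}
and that $IC_3=W_3$. That paper places $IC_4$ between $2.5$ and $2.75$ bits, a case it attributes to Watanabe, and places $IC_k$ between $2$ and $3.667$ bits as $k\to\infty$. We know of no later improvement of these bounds.

\begin{theorem}\label{thm:eq}
For EQ on $[k]$, $k\ge2$, the following hold.
\begin{enumerate}
\item[(a)] $2-2/k\le J_k\le IC_k\le2+O(1/k)$. Thus $IC_k$ tends to $2\log_2e\approx2.885$ bits.
\item[(b)] $J_k>W_k$ for every $k\ge4$, and $IC_4$ lies between $2.551$ and $2.733$ bits.
\item[(c)] $IC_k^*\le2\ln(1+e)$ for every $k$, and
\[
IC_k^*=2\ln(1+e)-\frac{2e}{1+e}\cdot\frac{\ln k}{k}+O(1/k).
\]
Thus $\sup_kIC_k^*$ equals $2\log_2(1+e)\approx3.789$ bits.
\end{enumerate}
\end{theorem}

We also determine the information complexity of EQ for arbitrary independent inputs, up to an error that vanishes with $\Pr[X=Y]$ (Corollary~\ref{cor:indep}). For uniform inputs we find the limiting trade-off between the two directions of communication (Corollary~\ref{cor:region}).

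Several ingredients come from earlier work. Testing a protocol against separately convex functions is the method of~\cite{MI,BGPW}, and goes back to the bi-martingales of Aumann and Hart~\cite{AH}. The function $v_+w_+$ behind \eqref{eq:prod} is a classical example in the calculus of variations~\cite{Sve,Tar}. Our protocols are built from discrete versions of the optimal ``buzzer'' protocol for AND~\cite{MI,BGPW}. The constant $2\log_2e$ also appears in~\cite{BGPW}, where disjointness of sets of size $n$ is shown to cost $(2\log_2e)n\pm o(n)$ bits at vanishing error. EQ is the case $n=1$, which that asymptotic statement does not determine.

\section{Problem Formulation}

The inputs have a joint distribution $\mu$ on finite alphabets. A protocol is a finite tree. At each internal node a designated party sends a random message whose law depends only on the node and on that party's input. The transcript $M$ is the leaf reached. The protocol is \emph{valid} if $H(Z|XM)=H(Z|YM)=0$, and $IC_{XY}(Z)$ is the infimum of the information cost over valid protocols. We write $h$ for the binary entropy function.

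Suppose the support of $\mu$ is a product set, as it is for independent inputs and for distributions of full support. Given the value of an admissible $Q$, the inputs then range over a rectangle, and $f$ is constant along each of its rows and columns. So in this case $Z$ is a function of $Q$ alone.

\subsection{Lower bounding information complexity via product inequalities}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
On inputs $(x,y)$, a protocol reaches node $u$ with probability $\alpha_u(x)\beta_u(y)$, where $\alpha_u$ and $\beta_u$ are the products of Alice's and Bob's message probabilities along the path. At the root both are $\mathbf 1$. When Alice speaks, the vectors $\alpha$ of the children sum to that of the parent, and $\beta$ is unchanged. Since $\ell(\cdot)_+$ is subadditive and $\ell'(\beta)_+\ge0$, the values of $\ell(\alpha)_+\ell'(\beta)_+$ at the children sum to at least the value at the parent. The same holds when Bob speaks. Hence the transcript of a valid protocol is admissible, and $IC\ge J$.

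Now let $Q$ be admissible. Let $S$ attain $\Twyn(X;Y)$, and couple it to $Q$ so that $S-XY-Q$. The joint law is
$P(s)\cdot P(x|s)\alpha_u(x)\cdot P(y|s)\beta_u(y)$, so $X-SQ-Y$. As $Z$ is a function of $XQ$ and also of $YQ$, we get $XZ-SQ-YZ$. Moreover,
\begin{align*}
I(X;Z|Y)+I(XZ;SQ|YZ)&=I(X;SQ|Y)\\
&=I(X;Q|Y)+H(S|YQ)-H(S|XY)\\
&\le I(X;Q|Y)+I(X;S|Y).
\end{align*}
Add the inequality with $X$ and $Y$ exchanged. The left side of the sum is at least $I(X;Z|Y)+I(Y;Z|X)+\Twyn(XZ;YZ)$, and the right side is the cost of $Q$ plus $\Twyn(X;Y)$. Thus $J\ge W$.
\end{proof}

We evaluate $J$ by integrating product inequalities over a threshold $t>0$, which requires no bound on the alphabet of $Q$.\footnote{In particular, we do not use the reduction to one value per maximal clique in~\cite[Theorem~3]{RSP}. It fails in general, because merging values can destroy conditional independence: a dependent pair of full support has one maximal clique but admits no constant auxiliary variable. The values \eqref{eq:Wk} are unaffected, since their proof needs only the sizes of the cliques.}
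For $a,b\ge0$ define
\begin{align*}
G_t(a,b)&=1-(1-a/t)_+(1-b/t)_+,\\
c(a,b)&=\min(a,b)\,\bigl(2+|\ln(a/b)|\bigr),\\
\Psi(a,b)&=a\ln a+b\ln b+c(a,b)=(a+b)\ln\max(a,b)+2\min(a,b),
\end{align*}
with $c=0$ when $ab=0$, and $0\ln0=0$. If $a\le b$, then $G_t=1$ for $t\le b$, and $G_t=(a+b)/t-ab/t^2$ for $t\ge b$. Therefore, for $T\ge\max(a,b)$,
\begin{equation}\label{eq:int}
\int_0^TG_t(a,b)\,dt=(a+b)(1+\ln T)+\frac{ab}{T}-\Psi(a,b).
\end{equation}

If $X\sim p$ and $Y\sim q$ are independent, they remain independent given an admissible $Q$. We denote their posterior distributions by $p^Q$ and $q^Q$. In this case $I(X;Q|Y)=I(X;Q)$ and $I(Y;Q|X)=I(Y;Q)$.

\begin{lemma}\label{lem:G}
Let $X\sim p$ and $Y\sim q$ be independent on $[k]$, and let $Q$ be admissible. For all $i\in[k]$ and $r,s,t>0$,
\[
\E\,G_t(rp_i^Q,sq_i^Q)\le G_t(rp_i,sq_i)
\qquad\text{and}\qquad
\E\,\Psi(rp_i^Q,sq_i^Q)\ge\Psi(rp_i,sq_i).
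\]
\end{lemma}

\begin{proof}
We have $\Pr[Q=u]=\langle p,\alpha_u\rangle\langle q,\beta_u\rangle$ and $p_i^u=p_i\alpha_u(i)/\langle p,\alpha_u\rangle$, and similarly for $q_i^u$. So the first claim is \eqref{eq:prod} for
\[
\ell(\alpha)=\langle p,\alpha\rangle-rp_i\alpha(i)/t,\qquad
\ell'(\beta)=\langle q,\beta\rangle-sq_i\beta(i)/t.
\]
For the second, integrate the first up to $T=\max(r,s)$ and use \eqref{eq:int}. All terms other than $\Psi$ cancel, because $\E p_i^Q=p_i$, $\E q_i^Q=q_i$ and $\E[p_i^Qq_i^Q]=\Pr[X=Y=i]=p_iq_i$.
\end{proof}

\section{Information Complexity of MIN and EQ via Product Inequalities}

\subsection{MIN computation}

Let $\mu$ have full support on $[k]^2$, and let $Z=\min(X,Y)$ and $\Delta=\operatorname{sign}(X-Y)$. For $z<k$ put
\[
m_z=\mu(z,z),\qquad a_z=\Pr[X>z,\,Y=z],\qquad b_z=\Pr[X=z,\,Y>z].
\]
Define $F(m;a,b)=\int_0^\infty G_t(a,b)\frac{m}{t+m}\,dt$. This is symmetric in $a,b$, and for $a\le b$,
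\[
F(m;a,b)=m\ln(1+b/m)+(a+b+ab/m)\ln(1+m/b)-a.
\]

\begin{theorem}\label{thm:min}
For $Z=\min(X,Y)$ and every $\mu$ of full support,
\[
IC_{XY}(Z)=J_{XY}(Z)=H(Z\Delta|X)+H(Z\Delta|Y)-\sum_{z<k}F(m_z;a_z,b_z).
\]
\end{theorem}

\begin{proof}
For admissible $Q$,
\begin{equation}\label{eq:dp}
I(X;Q|Y)\ge I(Z\Delta;Q|Y)=H(Z\Delta|Y)-H(\Delta|YQ),
\end{equation}
and symmetrically for $I(Y;Q|X)$. Both are equalities if $XY-Z\Delta-Q$.

Fix $z<k$, and let $A_u=\sum_{x>z}\mu(x,z)\alpha_u(x)$ and $B_u=\sum_{y>z}\mu(z,y)\beta_u(y)$. Consider a value $u$ with output $z$. Given $Q=u$ and $Y$, the sign $\Delta$ is uncertain only if $Y=z$. Direct integration gives
\[
(v+w)\,h\Bigl(\frac{v}{v+w}\Bigr)=\int_0^\infty\frac{\min(tv,w)}{t(t+1)}\,dt.
\]
Take $v=m_z\alpha_u(z)$ and $w=A_u$, rescale $t$, and do the same for Bob. The contribution of $u$ to $H(\Delta|YQ)+H(\Delta|XQ)$ is then
\[
\int_0^\infty\Bigl[\beta_u(z)\min(t\alpha_u(z),A_u)+\alpha_u(z)\min(t\beta_u(z),B_u)\Bigr]\frac{m_z\,dt}{t(t+m_z)}.
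\]
The rectangle of $u$ contains no pair with both entries above $z$, so $A_uB_u=0$. Hence the bracket equals $t\alpha_u(z)\beta_u(z)-\sigma_u(t)/t$, where
\[
\sigma_u(t)=(t\alpha_u(z)-A_u)_+\,(t\beta_u(z)-B_u)_+.
\]
If $u$ has any other output, then $\alpha_u(z)\beta_u(z)=0$, and so $\sigma_u(t)=0$. Put $S_z(t)=\sum_u\sigma_u(t)$. Since $\sum_u\alpha_u(z)\beta_u(z)=1$, we obtain
\begin{equation}\label{eq:hidden}
H(\Delta|YQ)+H(\Delta|XQ)=\sum_{z<k}\int_0^\infty\Bigl(1-\frac{S_z(t)}{t^2}\Bigr)\frac{m_z\,dt}{t+m_z},
\end{equation}
with nonnegative integrands. By \eqref{eq:prod}, $S_z(t)\ge(t-a_z)_+(t-b_z)_+$. With \eqref{eq:dp}, this proves the lower bound on $J$. For the upper bound on $IC$, fix $\eps\in(0,1)$.

\begin{protocol}{Protocol 1: MIN computation}
For $z=1,\dots,k-1$, set $(a,b)=(a_z,b_z)$ and run the following stage.\\
1. Repeat while $\max(a,b)<1/\eps$. If $a\le b$, Alice speaks. She says ``go'' surely if $X>z$, and with probability $a/((1+\eps)b)$ if $X=z$. Otherwise she says ``stop'', and the protocol ends with output $z$. After ``go'', $a$ is replaced by $(1+\eps)b$. If $b<a$, the roles are exchanged.\\
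2. Each party says whether its input exceeds $z$. Unless both do, the protocol ends with output $z$.\\
If all stages are passed, the output is $k$.
\end{protocol}

Here $XY-Z\Delta-M$, so \eqref{eq:dp} is tight. Fix $z$ and $t$, and follow the sum of the $\sigma_u(t)$ down the tree. At the root it is $(t-a_z)_+(t-b_z)_+$. It does not change before stage $z$, since all inputs that are at least $z$ send the same deterministic messages there.

Within stage $z$, the active node has $\alpha(z)=a_z/a$, $\beta(z)=b_z/b$ and $\sigma(t)=\alpha(z)\beta(z)(t-a)_+(t-b)_+$. Consider a turn with $a\le b$. If $t\le b$, Bob's factor is zero. If $t\ge(1+\eps)b$, Alice's functional is nonnegative on both children. In either case the sum is unchanged. As $\max(a,b)$ grows by the factor $1+\eps$ at each turn, at most one turn of either party falls between these cases, and it adds at most $t(t-\max(a,b))\le\eps t^2$. The leaves below the node where step~2 begins contribute at most $t^2\alpha(z)\beta(z)\le\eps t^2$.

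Thus $S_z(t)\le(t-a_z)_+(t-b_z)_+ +2\eps t^2$. Let $\eps\to0$ and apply Fatou's lemma to \eqref{eq:hidden}.
\end{proof}

For $k=2$ this recovers the known values for AND~\cite{MI,BGPW}. Independent uniform bits give $\ln2+\frac14$. Independent bits with means $\frac12$ and $\frac13$ give
\begin{equation}\label{eq:and}
\ln2+h(\tfrac13)-F(\tfrac13;\tfrac16,\tfrac13)=h(\tfrac13)+\tfrac16.
\end{equation}

\subsection{Two-bit EQ and other fixed alphabets}

From now on $Z$ is the indicator of $X=Y$. For independent inputs and admissible $Q$, the posteriors $p^Q,q^Q$ have disjoint supports when $Z=0$, and are the same point mass when $Z=1$. Hence, for $r,s>0$,
\begin{equation}\label{eq:end}
\sum_ic(rp_i^Q,sq_i^Q)=Z\,c(r,s).
\end{equation}

\begin{proposition}\label{prop:L}
For $k\ge2$ and $\rho=\sqrt{k-1}$,
\[
J_k\ \ge\ L_k:=2-\frac2k-2\ln\Bigl(1-\frac\rho k\Bigr)-\frac{2\rho}k .
\]
\end{proposition}

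\begin{proof}
Let $N(t)=\E\sum_iG_t(p_i^Q,q_i^Q)$ for $0<t\le1$. By \eqref{eq:int} with $T=1$, and \eqref{eq:end},
\[
\int_0^1N(t)\,dt=H(X|Q)+H(Y|Q)+2-1/k.
\]
The sum inside $N(t)$ is at most $k$, and equals $1$ when $Z=1$. So $N(t)\le k-1+1/k=(k^2-\rho^2)/k$. For $t\ge1/k$, Lemma~\ref{lem:G} also gives $N(t)\le2/t-1/(kt^2)$. Use the first bound below $t=1/(k-\rho)$ and the second above it:
\[
\int_0^1N(t)\,dt\le\frac{k+\rho}k+2\ln(k-\rho)-\frac{k-\rho-1}k.
\]
The claim follows, since the cost of $Q$ is $2\ln k-H(X|Q)-H(Y|Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq}(b)]
We have $L_4=1.7688\ldots>W_4=1.7328\ldots$ and $L_5=1.8216\ldots>W_5=1.7854\ldots$. For $k\ge6$, the inequality $-\ln(1-v)-v\ge v^2/2$ gives $L_k\ge2-1/k-1/k^2>1.80$, whereas
\[
W_k\le\ln\frac{4k^2}{k^2-1}+\frac2k\ln\frac k2\le\ln\frac{144}{35}+\frac1e<1.79.
\]
The value $L_4$ exceeds $2.551$ bits. For the upper bound on $IC_4$ we use the following protocol.

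\begin{protocol}{Protocol 2: Two-bit EQ computation}
1. Alice sends $V$, which equals $X$ with probability $\frac12$ and each other symbol with probability $\frac16$.\\
2. Bob says whether $Y=V$. If so, Alice says whether $X=V$, and the protocol ends.\\
3. Alice sends $V'=X$ if $X\ne V$. If $X=V$, she sends a uniformly random $V'\ne V$.\\
4. The parties compute the AND of the indicators of $X=V'$ and $Y=V'$ by Protocol~1.
\end{protocol}

Step~1 costs $\ln2-\frac12\ln3$, and step~2 costs $h(\frac14)+\frac14\ln2$. Step~3 is reached with probability $\frac34$ and then costs $\frac12\ln3$. After it, $X$ is uniform on $\{V,V'\}$, and $Y$ is independent of $X$ and uniform on $[4]\setminus\{V\}$. So step~4 decides equality, at a cost that tends to \eqref{eq:and} as $\eps\to0$. Adding these gives
\[
IC_4\le\tfrac{11}4\ln2-\tfrac18(\ln3-1),
\]
which is $2.75-\frac18\log_2(3/e)<2.733$ bits.
\end{proof}

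\subsection{EQ on large alphabets}

\begin{theorem}\label{thm:lower}
Let $X\sim p$ and $Y\sim q$ be independent on $[k]$, and let $\delta=\Pr[X=Y]$. For every $Q$ admissible for EQ and all $r,s>0$,
\[
r\,I(X;Q|Y)+s\,I(Y;Q|X)\ \ge\ \sum_ic(rp_i,sq_i)-\delta\,c(r,s).
\]
\end{theorem}

\begin{proof}
For any two distributions $p,q$,
\[
\sum_i\Psi(rp_i,sq_i)=r\ln r+s\ln s-rH(p)-sH(q)+\sum_ic(rp_i,sq_i).
\]
Sum the second inequality of Lemma~\ref{lem:G} over $i$, apply this identity on both sides, and use \eqref{eq:end}.
\end{proof}

The same function $c$ governs the upper bound. Minimizing over $\lambda$ shows that
\begin{equation}\label{eq:var}
c(a,b)=\inf_{\lambda\ge0}\ \min\bigl\{(1+\lambda)a+e^{-\lambda}b,\ \ e^{-\lambda}a+(1+\lambda)b\bigr\}.
\end{equation}
In particular, $c$ is nondecreasing in each argument and $c(a,b)\le a+b$.

\begin{theorem}\label{thm:upper}
Let $X,Y$ have any joint distribution on $[k]^2$. Put $\bar p_i=\Pr[X=i,Y\ne i]$ and $\bar q_i=\Pr[Y=i,X\ne i]$. For every $\eta>0$, some protocol computes EQ correctly on all inputs with information cost at most
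\[
H(Z|X)+H(Z|Y)+\sum_ic(\bar p_i,\bar q_i)+\eta.
\]
\end{theorem}

\begin{proof}
Fix $\eps>0$ and a positive integer $n$. For each symbol $i$, fix a first speaker and a head start $\lambda_i\ge0$.

\begin{protocol}{Protocol 3: $k$-ary EQ computation}
For $i=1,\dots,k$, run the following stage.\\
1. The parties take turns saying ``go'' or ``stop'', and the first ``stop'' ends the stage. A party whose input is $i$ always says ``go''. Any other party says ``go'' with probability $e^{-\lambda_i-\eps}$ on the opening turn of the stage, and with probability $e^{-\eps}$ on every later turn.\\
2. If each has said ``go'' $n$ times, each discloses whether its input is $i$, and the stage ends.\\
The output is $1$ exactly when both disclose the input $i$ in some stage.
\end{protocol}

The protocol is correct on all inputs. For any such protocol, $Z$ is a function of $M$, and $X=Y$ when $Z=1$. So
\begin{equation}\label{eq:split}
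I(X;M|Y)=H(Z|Y)+\Pr[Z=0]\,I(X;M|Y,Z=0),
\end{equation}
and symmetrically for $I(Y;M|X)$.

Expand $I(X;M|Y,Z=0)$ over the messages by the chain rule. Bob's messages contribute zero. Each of Alice's contributes at most the expected divergence of its law, given $X$ and the past, from any reference law that depends only on the past. In step~1 of stage $i$, take as reference the law used by a party whose input is not $i$. The divergence is then zero unless $X=i$. If $X=i$, it is $\lambda_i+\eps$ on the opening turn and $\eps$ on other turns. The same applies to Bob.

Suppose Alice speaks first in stage $i$. If $X=i\ne Y$, her $j$th turn occurs with probability $e^{-(j-1)\eps}$. If $Y=i\ne X$, Bob's $j$th turn occurs with probability $e^{-\lambda_i-j\eps}$. So step~1 of this stage adds at most
\begin{equation}\label{eq:stage}
\bar p_i\Bigl(\lambda_i+\frac{\eps}{1-e^{-\eps}}\Bigr)\qquad\text{and}\qquad\bar q_i\,e^{-\lambda_i}
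\end{equation}
to \eqref{eq:split} and its counterpart, respectively. Given $Z=0$, step~2 is reached with probability at most $e^{-n\eps}$, so all disclosures together add at most $2ke^{-n\eps}\ln2$. Choose the speakers and head starts by \eqref{eq:var}, then take $\eps$ small and $n$ large.
\end{proof}

Since $c(1,1)=2$ and $H(Z|X),H(Z|Y)\le h(\delta)$, the two theorems give the following estimate. Its error does not depend on the alphabet size.

\begin{corollary}\label{cor:indep}
For EQ with independent inputs $X\sim p$ and $Y\sim q$, and $\delta=\Pr[X=Y]$,
\[
\sum_ic(p_i,q_i)-2\delta\ \le\ J_{XY}(Z)\ \le\ IC_{XY}(Z)\ \le\ \sum_ic(p_i,q_i)+2h(\delta).
\]
\end{corollary}

For uniform inputs this reads $2-2/k\le J_k\le IC_k\le2+2h(1/k)$, which already determines the limit. The error $2h(1/k)$ has order $(\ln k)/k$. The Appendix reduces it to $O(1/k)$ with a more careful protocol, completing the proof of Theorem~\ref{thm:eq}(a).

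\begin{corollary}\label{cor:region}
Let the inputs be independent and uniform on $[k]$, and let $R_A,R_B>0$. There are valid EQ protocols, one for each $k$, with $\limsup_kI(X;M|Y)\le R_A$ and $\limsup_kI(Y;M|X)\le R_B$ if and only if
\[
\max(R_A,R_B)+\ln\min(R_A,R_B)\ge1.
\]
\end{corollary}

\begin{proof}
By symmetry assume $R_B\le R_A$. In Protocol~3, let Alice always speak first, with a common head start $\lambda$. By \eqref{eq:split} and \eqref{eq:stage}, the pair $(1+\lambda,e^{-\lambda})$ is achievable in the limit. Taking $\lambda=(-\ln R_B)_+$ proves sufficiency. If $R_B\ge1$, the condition holds trivially. If $R_B<1$, Theorem~\ref{thm:lower} with $r=1$ and $s=1/R_B$ gives $R_A+1\ge c(1,1/R_B)=2-\ln R_B$ in the limit.
\end{proof}

\subsection{EQ under the worst input distribution}

The prior-free problem reduces exactly to the uniform one. The argument symmetrizes the protocol and separates the two outputs. Both steps are standard; see~\cite{Wun} for a similar reduction for external information.

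\begin{proposition}\label{prop:pf}
For $k\ge2$, let $D_k=(IC_k-2h(1/k))/(1-1/k)$. Then $IC_k^*=2\ln(1+e^{D_k/2})$. This is also the maximum of $IC_{XY}(Z)$ over all distributions on $[k]^2$.
\end{proposition}

\begin{proof}
Let $\mu_\delta$ spread mass $\delta$ uniformly on the diagonal and mass $1-\delta$ uniformly off it. For $0<\delta<1$, the valid protocols are exactly those correct on all inputs. For such a protocol $\Pi$, let $D(\Pi)$ be its cost under $\mu_0$. By \eqref{eq:split}, its cost under $\mu_\delta$ is
\[
2h(\delta)+(1-\delta)D(\Pi).
\]
The uniform distribution is $\mu_{1/k}$, so $\inf_\Pi D(\Pi)=D_k$. The maximum over $\delta$ of $2h(\delta)+(1-\delta)D$ is $2\ln(1+e^{D/2})$, attained at $\delta=1/(1+e^{D/2})$. Hence some $\mu_\delta$ has information complexity $2\ln(1+e^{D_k/2})$.

Conversely, let $\mu$ be arbitrary. Alice announces a uniformly random permutation $\pi$ of $[k]$, and the parties run $\Pi$ on $X'=\pi(X)$ and $Y'=\pi(Y)$. Then $(X',Y')\sim\mu_\delta$ with $\delta=\Pr[X=Y]$. Since $\pi-X'Y'-M$,
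\[
I(X;\pi M|Y)=I(X';M|Y'\pi)\le I(X';M|Y'),
\]
and likewise for Bob. So this one protocol costs at most $2\ln(1+e^{D(\Pi)/2})$ under every $\mu$. Take the infimum over $\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq}(c)]
Theorem~\ref{thm:upper} gives $IC_k\le2h(1/k)+2(1-1/k)$, so $D_k\le2$. By part~(a), $D_k=2-2(\ln k)/k+O(1/k)$. Substitute these in Proposition~\ref{prop:pf}, noting that $2\ln(1+e^{D/2})$ has derivative $e/(1+e)$ at $D=2$.
\end{proof}

\section{Conclusion}

Product inequalities give a lower bound on information complexity that is never below the Wyner bound. It is exact for MIN under full support, and exact up to $O(1/k)$ for $k$-ary EQ with independent uniform inputs. As the alphabet grows, EQ costs $2\log_2e$ bits for such inputs and $2\log_2(1+e)$ bits in the worst case. We have not determined $IC_k$ exactly for any fixed $k\ge4$.

\appendix[Proof of the Upper Bound in Theorem~\ref{thm:eq}(a)]

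We show that $IC_k\le2+O(1/k)$. All implied constants are absolute, and we may assume that $k$ is large. The protocol has two phases. The first eliminates symbols one at a time, and never changes the posterior probability of a symbol that it has already treated. The second is Protocol~3.

We describe the first phase through the current posteriors $p,q$, under which the inputs stay independent. If $p=\theta p'+(1-\theta)p''$ for distributions $p',p''$, Alice can send a bit that equals $1$ with probability $\theta p'_X/p_X$. Her posterior then becomes $p'$ with probability $\theta$ and $p''$ otherwise, and $q$ is unchanged. Bob can do likewise. Along such moves, $p_i$, $q_i$ and $p_iq_i$ are martingales. Put
\[
\eps=k^{-3},\qquad m_0=\lceil k^{3/4}\rceil,\qquad\tau_m=\frac{m^2}{10k^2}.
\]

\begin{protocol}{Protocol 4: $k$-ary EQ computation for uniform inputs}
Run stages $m=k,k-1,\dots$ as follows. At the start of stage $m$, we have $(p_i,q_i)=(A_m/k,B_m/k)$ for all $i\le m$, and $p_iq_i=0$ for all $i>m$. Initially $A_k=B_k=1$. Write $(a,b)$ for the current value of $(p_m,q_m)$.\\
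1. Repeat while $ab>0$ and $\max(a,b)<\tau_m$. If $a\le b$, Alice moves $a$ to either $(1+\eps)b$ or $0$, preserving its mean. The opposite change is shared equally by $p_1,\dots,p_{m-1}$, and $p_i$ is unchanged for $i>m$. If $b<a$, the roles are exchanged.\\
2. Set $A_{m-1}=kp_1$ and $B_{m-1}=kq_1$. End the first phase if (i) $ab>0$, or (ii) $A_{m-1}$ or $B_{m-1}$ is outside $[\frac12,\frac32]$, or (iii) $m-1=m_0$.\\
When the first phase ends, with posteriors $p^*,q^*$, run Protocol~3 tuned to them, with $\eta=1/k$.
\end{protocol}

The moves are feasible. A stage starts with $A_m,B_m\in[\frac12,\frac32]$, and $3/(2k)<\tau_m$, so $a,b\in[0,2\tau_m]$ throughout it. Hence $kp_1$ and $kq_1$ differ from their values at the start of the stage by at most $2k\tau_m/(m-1)\le0.4$, and remain in $[0.1,1.9]$. Once the first phase has ended, we keep the sequences $A_m,B_m$ constant, so that they are defined for all $m_0\le m\le k$.

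The first phase costs $2\ln k-\E[H(p^*)+H(q^*)]$. Let $\delta^*=\sum_ip_i^*q_i^*$. By Theorem~\ref{thm:upper}, the second phase costs at most $\E[\sum_ic(p_i^*,q_i^*)+2h(\delta^*)]+1/k$. As $k\Psi(1/k,1/k)=2-2\ln k$,
\begin{equation}\label{eq:excess}
IC_k\le2+\sum_i\bigl[\E\Psi(p_i^*,q_i^*)-\Psi(1/k,1/k)\bigr]+2\,\E h(\delta^*)+1/k.
\end{equation}
We show that the sum and $\E h(\delta^*)$ are both at most $O(1/k)$.

\emph{Step 1: moments of $A_m$ and $B_m$.}
Condition on the past at the start of stage $m$. The nonnegative martingale $ab$ starts at no more than $9/(4k^2)$. When a party raises its value to $v$, the product becomes $v^2/(1+\eps)\ge v^2/2$. The maximal inequality gives
\begin{equation}\label{eq:tail}
\Pr[\max(a,b)\ge v\text{ at some time in stage }m]\le\frac5{k^2v^2}.
\end{equation}
This holds for all $v>0$, being trivial for $v\le3/(2k)$. The final value of $a$ is at most $2\tau_m$. Integrating \eqref{eq:tail}, its second moment is $O(k^{-2}\ln k)$ and its third moment is $O(k^{-2}\tau_m)$. The initial value obeys the same bounds.

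The increment $d_m=A_{m-1}-A_m$ is $-k/(m-1)$ times the change in $a$. Given the past, it therefore has mean zero and
\[
\E d_m^2=O\Bigl(\frac{\ln k}{m^2}\Bigr),\qquad\E|d_m|^3=O\Bigl(\frac1{km}\Bigr).
\]
Summing the variances gives
\begin{equation}\label{eq:second}
\E(A_m-1)^2=O\Bigl(\frac{\ln k}m\Bigr).
\end{equation}
Taylor's theorem gives $|v+d|^3\le|v|^3+3v|v|d+3|v|d^2+|d|^3$. Apply this with $v=A_j-1$ and $d=d_j$ for each $j>m$, and bound $\E|A_j-1|$ by \eqref{eq:second}. Doing the same for $B_m$, we get
\[
\gamma_m:=\E|A_m-1|^3+\E|B_m-1|^3=O\Bigl(\Bigl(\frac{\ln k}m\Bigr)^{3/2}+\frac1k\ln\frac km\Bigr).
\]
Since $\sum_{m\le k}\ln(k/m)\le k$ and $(\ln k)^{3/2}/\sqrt{m_0}=O(1)$, it follows that
\begin{equation}\label{eq:third}
\sum_{i=1}^k\gamma_{\max(i,m_0)}=O(1).
\end{equation}

\emph{Step 2: the growth of $\Psi$.}
For $A,B\in[0.1,1.9]$,
\begin{equation}\label{eq:cubic}
\Psi(A,B)=AB+A+B-1+O(|A-1|^3+|B-1|^3).
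\end{equation}
Indeed, if $A=1+w\le B=1+v$, then $\Psi=(2+v+w)\ln(1+v)+2+2w$, which is $2+2v+2w+vw$ up to cubic terms. The other case is symmetric.

Fix a symbol $i$ and let $n=\max(i,m_0)$. The pair $(p_i,q_i)$ equals $(A_n/k,B_n/k)$ at the start of stage $i$ if that stage is run, and at the end of the first phase otherwise. We have $k\Psi(A/k,B/k)=\Psi(A,B)-(A+B)\ln k$, and $\E A_n=\E B_n=\E[A_nB_n]=1$ by the martingale property. So \eqref{eq:cubic} yields
\[
\E\Psi(A_n/k,B_n/k)-\Psi(1/k,1/k)=O(\gamma_n/k).
\]

Now consider a move with $a\le b$ in stage $i$. The function $\Psi(\cdot,b)$ is affine on $[0,b]$. At $(1+\eps)b$ it exceeds its affine continuation by
$b[(2+\eps)\ln(1+\eps)-2\eps]\le\eps^2$.
Thus each move raises $\E\Psi(p_i,q_i)$ by at most $\eps^2$. Every move but the last multiplies $\max(a,b)$ by $1+\eps$, so the stage has $O(\eps^{-1}\ln k)$ moves. After stage $i$, the pair $(p_i,q_i)$ is fixed for the rest of the phase. By \eqref{eq:third}, the sum in \eqref{eq:excess} is at most $O(1/k)+O(k\eps\ln k)=O(1/k)$.

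\emph{Step 3: the remaining probability of equality.}
We use $h(\delta)\le\delta\ln(e/\delta)$ and consider the three ways in which the first phase can end.

By \eqref{eq:tail}, it ends by (i) in stage $m$ with probability at most $5/(k\tau_m)^2$. In that case $\delta^*\le4\tau_m^2+4/k=O(\tau_m^2)$, because $m\ge k^{3/4}$. Hence $h(\delta^*)=O(\tau_m^2\ln(1/\tau_m))$. The total contribution to $\E h(\delta^*)$ is $O(k^{-2})\sum_m\ln(1/\tau_m)=O(1/k)$.

By \eqref{eq:second} at $m=m_0$, its analogue for $B_m$, and Chebyshev's inequality, (ii) occurs with probability $O(k^{-3/4}\ln k)$. If (ii) holds and (i) does not, then $\delta^*\le4/k$. This case contributes $O(k^{-7/4}\ln^2k)$.

If only (iii) holds, then $\delta^*\le4m_0/k^2$, which contributes $O(k^{-5/4}\ln k)$.

Therefore $\E h(\delta^*)=O(1/k)$, and \eqref{eq:excess} gives $IC_k\le2+O(1/k)$. \qed

\begin{thebibliography}{99}

\bibitem{Yao} A.~C.-C. Yao, ``Some complexity questions related to distributive computing,'' in \emph{Proc. STOC}, 1979.

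\bibitem{MI} N.~Ma and P.~Ishwar, ``The infinite-message limit of two-terminal interactive source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~7, 2013. arXiv:0908.3512.

\bibitem{BGPW} M.~Braverman, A.~Garg, D.~Pankratov, and O.~Weinstein, ``From information to exact communication,'' in \emph{Proc. STOC}, 2013. ECCC TR12-171.

\bibitem{BS} M.~Braverman and J.~Schneider, ``Information complexity is computable,'' arXiv:1502.02971, 2015.

\bibitem{Wun} H.~Wunderlich, ``A note on exact external information complexity,'' arXiv:2611.11488, 2026.

\bibitem{Wyner} A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, 1975.

\bibitem{PP} M.~M. Prabhakaran and V.~M. Prabhakaran, ``Tension bounds for information complexity,'' arXiv:1408.6285, 2014.

\bibitem{RSP} S.~Rajakrishnan, Sundara Rajan S, and V.~Prabhakaran, ``Lower bounds for interactive function computation via Wyner common information,'' arXiv:1602.02390, 2016.

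\bibitem{Bra} M.~Braverman, ``Interactive information complexity,'' in \emph{Proc. STOC}, 2012.

\bibitem{AH} R.~J. Aumann and S.~Hart, ``Bi-convexity and bi-martingales,'' \emph{Israel J. Math.}, vol.~54, no.~2, pp.~159--180, 1986.

\bibitem{Sve} V.~\v{S}ver\'ak, ``New examples of quasiconvex functions,'' \emph{Arch. Rational Mech. Anal.}, vol.~119, 1992.

\bibitem{Tar} L.~Tartar, ``Some remarks on separately convex functions,'' in \emph{Microstructure and Phase Transition}. Springer, 1993.

\end{thebibliography}

\end{document}
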